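# A Momentum-Uniform Regret Bound for NAMSG

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a data-dependent regret bound for NAMSG that stays finite as the momentum coefficient $\beta_1$ tends to one. For stochastic convex losses, any compact convex feasible set and any observation factor $\mu>0$, the expected regret is $O(\sqrt T)$ with constants independent of $\beta_1$. The original bound requires vanishing momentum, a condition linking $\beta_1$ and $\beta_2$, and a factor $\sqrt{\log T}$. All three are removed. Our coefficient of order $\mu^{-2}$ is optimal as $\mu\to0$. No uniform bound of this form holds for AMSGRAD, for Nesterov's choice $\mu=1-\beta_1$, or for adversarial losses.

## 1 Introduction and Related Work

Adaptive first-order methods are usually run with a constant momentum coefficient close to one, where their regret guarantees are weakest.

AMSGRAD (Reddi et al., 2018) uses a nonincreasing preconditioner. NAMSG (Anonymous) combines it with a direction that gives weight $\mu$ to the current gradient and weight $1-\mu$ to the momentum, as in quasi-hyperbolic momentum (Ma & Yarats, 2019). The recommended setting is $\beta_1=0.999$, $\mu=0.1$. However, the main theorem for NAMSG gives only $O(T^{3/2})$ regret for constant momentum. Chen et al. (2019) study the same update for nonconvex and strongly convex losses, and their regret bound also needs vanishing momentum.

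The closest improvement is due to Alacaoglu et al. (2020), who prove a data-dependent $O(\sqrt{T\log T})$ bound for AMSGRAD with constant $\beta_1<\sqrt{\beta_2}$. It diverges as $\beta_1\to1$, and they ask whether the logarithm can be removed with the same data dependence.

For stochastic convex problems without projection or preconditioning, Yang et al. (2016) use an auxiliary sequence from Ghadimi et al. (2015). Their bound contains a term proportional to $\beta_1/(1-\beta_1)$. Primal averaging methods (Cutkosky, 2019; Defazio et al., 2024; 2025) run a base optimizer on such an auxiliary sequence and query gradients at averages of it. NAMSG has this form when the metric is constant and there is no projection, but not in general.

In this paper, we show that the auxiliary sequence of NAMSG still satisfies a gradient descent inequality after summation over time. The proof combines the optimality conditions of all the projections through a doubly hyperdominant matrix. Such matrices are a classical tool in control (Zames & Falb, 1968; Willems & Brockett, 1968), and Lessard et al. (2016) and Michalowsky et al. (2019) use the associated inequalities to prove linear rates. The new step is to identify a matrix that undoes the momentum and to control its interaction with a changing metric. To our knowledge, this gives the first momentum-uniform $O(\sqrt T)$ bound for a projected ADAM-type method.

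## 2 The NAMSG Scheme

Let $\mathcal F\subset\mathbb R^d$ be compact and convex, with $\ell_\infty$ diameter $D$. The losses $f_t$ are convex, and $\nabla f_t$ denotes a gradient or a chosen subgradient. On $\mathcal F$ we assume $\|\nabla f_t\|_\infty\le G_\infty$ and $\|\nabla f_t\|_1\le G_1$. Vector operations are elementwise, $\|x\|_A^2=x^\top Ax$, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$.

**Algorithm 1 (NAMSG).** Start from $x_1\in\mathcal F$, $m_0=v_0=0$ and $\hat v_0=\epsilon>0$. For $t=1,\dots,T$, put $\alpha_t=\alpha/\sqrt t$, $g_t=\nabla f_t(x_t)$, and

$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, & \hat m_t&=(1-\mu)m_t+\mu g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=\max(\hat v_{t-1},v_t),\\
A_t&=\operatorname{diag}(\hat v_t^{1/2})/\alpha_t, & x_{t+1}&=\arg\min_{x\in\mathcal F}\|x-x_t+A_t^{-1}\hat m_t\|_{A_t}.
\end{aligned}
$$

The hyper-parameters are deterministic. We assume only that $\alpha>0$, $\mu\in[0,1]$, $\beta_2\in[0,1)$ and $1>\beta_1=\beta_{11}\ge\beta_{12}\ge\dots\ge0$. The case $\mu=0$ is AMSGRAD.

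The regret against $x^*\in\mathcal F$ is $R_T=\sum_{t=1}^T(f_t(x_t)-f_t(x^*))$. The bounds below are written in terms of

$$
c=1-(1-\mu)\beta_1\ge\mu,\qquad
a_t=\operatorname{tr}A_t=\frac{\sqrt t}{\alpha}\sum_{i=1}^d\hat v_{t,i}^{1/2},\qquad
\Sigma_T=\frac{\alpha}{\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2 .
$$

We call the losses **unbiased** if the conditional mean of $f_t$ given the past is a fixed function $F$. In that case $x^*$ denotes a minimizer of $F$ on $\mathcal F$. This covers independently sampled minibatches, the setting for which NAMSG was designed.

## 3 An Analysis of the Momentum as a Linear System

Set $\beta_{10}=\beta_1$ and $c_t=1-(1-\mu)\beta_{1t}$. The coefficients

$$
n_t=\frac{\beta_{1t}}{1-\beta_{1t}},\qquad \rho_t=\frac{\mu\beta_{1t}}{c_t},\qquad k_t=\frac{1-c_t}{c_t}
$$

are nonnegative and nonincreasing in $t$, and they satisfy

$$
1-\rho_t=\frac{1-\beta_{1t}}{c_t}=\frac1{1+\mu n_t},\qquad k_t=(1-\mu)n_t(1-\rho_t). \tag{1}
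$$

Consider sequences $u=(u_0,\dots,u_T)$, with the value at index $-1$ taken to be zero. Define

$$
(Su)_t=n_t(u_t-u_{t-1}),\qquad Q=(I+\mu S)^{-1},\qquad P=(I+S)Q .
$$

By (1),

$$
(Qu)_t=\rho_t(Qu)_{t-1}+(1-\rho_t)u_t,\qquad (Pu)_t=u_t+k_t\big(u_t-(Qu)_{t-1}\big). \tag{2}
$$

With $g_0=\hat m_0=0$, Algorithm 1 gives $g=(I+S)m$ and $\hat m=(I+\mu S)m$. Hence $P$ recovers the gradients from the update directions:

$$
P\hat m=g. \tag{3}
$$

We also apply $P$ to the iterates. Put $\xi_t=x_{t+1}-x^*$ and $z=P\xi$, and define the trailing average

$$
y_1=x^*,\qquad y_{t+1}=\rho_{t-1}y_t+(1-\rho_{t-1})x_t\in\mathcal F .
$$

Then $(Q\xi)_t=y_{t+2}-x^*$, so

$$
z_{t-1}=x_t-x^*+k_{t-1}(x_t-y_t),\qquad 1\le t\le T+1. \tag{4}
$$

The subgradient inequality at $x_t$, applied to $x^*$ and to $y_t$, gives

$$
R_T\le\sum_{t=1}^T\langle g_t,z_{t-1}\rangle+L_T,\qquad
L_T:=\sum_{t=1}^Tk_{t-1}\big(f_t(y_t)-f_t(x_t)\big). \tag{5}
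$$

We call $L_T$ the lag term. The decomposition (5), and the telescoping later used for $L_T$, follow the primal averaging arguments cited above. The main work is to bound the first sum.

## 4 Convergence Analysis

**Theorem 1.** Let $\delta_t=(\beta_{1t}-\beta_{1,t+1})/(1-\beta_{1,t+1})$. For all convex losses and all $x^*\in\mathcal F$, Algorithm 1 satisfies

$$
R_T\le\frac{(3-2c)D^2}{2c^2}\,a_T+\frac{(1-\mu)D^2}{c^2}\sum_{t=1}^{T-1}\delta_ta_t+\Sigma_T+L_T. \tag{6}
$$

If the losses are unbiased, then $\mathbb E L_T\le0$. In that case, for each $\zeta\in(0,1)$, with probability at least $1-\zeta$,

$$
L_T\le\frac{1-c}{c}\,DG_1\sqrt{2T\log(1/\zeta)} .
$$

For comparison, Theorem 1 of the NAMSG paper assumes $\gamma=\beta_1/\sqrt{\beta_2}<1$ and $1-\beta_1\le\mu<1$, and states

$$
R_T\le\frac1c\left[\frac{D^2}{2}a_T+\frac{(1-\mu)D^2}{2}\sum_{t=1}^T\beta_{1t}a_t+\Big(\frac{3\beta_1^2}{2(1-\beta_1)(1-\gamma)}+\mu^2\Big)\sqrt{1+\log T}\;\Sigma_T\right]. \tag{7}
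$$

Theorem 1 of Alacaoglu et al. (2020), for $\mu=0$ and constant $\beta_1<\sqrt{\beta_2}$, states

$$
R_T\le\frac{D^2}{2(1-\beta_1)}a_T+\sqrt{\frac{1+\log T}{1-\beta_1^2/\beta_2}}\;\Sigma_T .
$$

In (6), the weight $\beta_{1t}$ of (7) becomes $\delta_t\le\beta_{1t}$, which vanishes for constant momentum. Since $1-r\le\log(1/r)$, every nonincreasing schedule satisfies

$$
\sum_t\delta_t\le\log\frac1{1-\beta_1}. \tag{8}
$$

The coefficient of $\Sigma_T$ is now $1$. At the recommended setting, the corresponding coefficient in (7) exceeds $10^7$. The first two terms of (6) carry an additional factor of order $1/c$. Replacing $\alpha$ by $\alpha/c$ restores the common prefactor $1/c$ of (7).

For constant momentum, $c\ge\mu$ gives the central consequence of Theorem 1.

**Corollary 1.** For unbiased losses, $\mu>0$ and every constant $\beta_1\in[0,1)$, which may depend on $T$,

$$
\mathbb E R_T\le\frac{3D^2\sqrt T}{2\mu^2\alpha}\sum_{i=1}^d\mathbb E\,\hat v_{T,i}^{1/2}+\frac{\alpha}{\sqrt{1-\beta_2}}\sum_{i=1}^d\mathbb E\|g_{1:T,i}\|_2. \tag{9}
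$$

For example, $\alpha=D/\mu$ and $\epsilon\le G_\infty^2$ give

$$
\mathbb ER_T\le\Big(\frac32+\frac1{\sqrt{1-\beta_2}}\Big)\frac{dDG_\infty\sqrt T}{\mu}
$$

simultaneously for all $\beta_1$.

For i.i.d. losses, comparing with the best point in hindsight adds $\mathbb E[\sum_tf_t(x^*)-\min_{x\in\mathcal F}\sum_tf_t(x)]$. This quantity does not involve the algorithm. It is at most the expected hindsight regret of any online method, so it is also $O(\sqrt T)$.

When the hyper-parameters are fixed, the dependence on $\mu$ moves into a lower-order term.

**Corollary 2.** For unbiased losses, any $\mu\in[0,1]$ and any fixed nonincreasing schedule,

$$
\mathbb ER_T\le\frac{D^2}2\,\mathbb Ea_T+\mathbb E\Sigma_T+O(\log T).
$$

The implied constant depends on $d,D,G_\infty,\alpha,\epsilon,\beta_1$ and $\mu$.

The two leading coefficients are those that (6) gives without momentum. All proofs are in the appendix.

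## 5 Lower Bounds

### 5.1 Unbiased losses

**Theorem 2.** Fix $\beta_2\in[0,1)$, $\epsilon=1$ and an integer $q\ge257$. For every sufficiently large multiple $N$ of $4q$, there are a step size $\alpha$, a horizon $T=1200q^2N$, a set $\mathcal F\subset\mathbb R^{2q^2+2}$ with $D=1$, an initial point, and independent, unbiased, differentiable convex losses with the following property. For $\beta_{1t}=1-1/N$ and every $\mu\in[0,1/q]$,

$$
\mathbb ER_T\ge2^{-16}q^2N,\qquad a_T\le32N,\qquad \mathbb E\Sigma_T=O(N^{0.9}).
$$

Other values of $\epsilon$ follow by scaling the losses by $\sqrt\epsilon$.

Suppose a bound $\mathbb ER_T\le C_1D^2\,\mathbb Ea_T+C_2\,\mathbb E\Sigma_T$ holds for all constant $\beta_1$, with $C_1,C_2$ depending only on $\mu,\beta_2,\epsilon$. Letting $N\to\infty$ in Theorem 2 gives

$$
C_1\ge2^{-21}\lfloor1/\mu\rfloor^2\qquad\text{for }0<\mu\le1/257 .
$$

Thus the order $\mu^{-2}$ in (9) is optimal, however large $C_2$ is. Since $q$ is arbitrary, no constants independent of $\beta_1$ exist for AMSGRAD or for $\mu=1-\beta_1$.

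### 5.2 Adversarial losses

**Proposition 1.** Let $\ell=(1-\mu)\beta_1/(1-\beta_1)$.

(a) For all convex losses and all $x^*\in\mathcal F$,

$$
R_T\le\tfrac12D^2a_T+(1+2\ell)\Sigma_T+\ell DG_1 .
$$

(b) Fix $\mu<1$, $\alpha>0$, $\beta_2$ and $\epsilon=1$. For $\beta_{1t}=1-1/N$ and $T=2N^2$, there are linear losses on $[-1,1]^2$ with $G_\infty\le1$ and $R_T=\Omega(T)$ as $N\to\infty$.

Part (a) is the summation argument of Alacaoglu et al. combined with Lemma A3 below. It shows that vanishing momentum, the condition on $\gamma$ and the logarithm are unnecessary for adversarial losses too. Part (b) shows that uniformity in $\beta_1$ fails there, so the lag term cannot be deleted from (6).

## 6 Conclusions and Discussions

On stochastic convex problems, a fixed positive observation factor makes the regret guarantee of NAMSG independent of its constant momentum coefficient. The cost is a coefficient of order $\mu^{-2}$, and this order is necessary. AMSGRAD has no such guarantee.

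Two questions remain open. The losses in Theorem 2 are not identically distributed and their dimension grows with $1/\mu$, so a better dependence on $\mu$ may hold for i.i.d. losses or in fixed dimension. For arbitrary decreasing schedules, we do not know whether the logarithm in (8) must enter the regret.

## References

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

Anonymous. NAMSG: An efficient method for training neural networks. Manuscript under double-blind review.

Y. Chen et al. An adaptive remote stochastic gradient method for training neural networks. arXiv:1905.01422, 2019.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

A. Defazio et al. The road less scheduled. *NeurIPS*, 2024.

A. Defazio, K. Mishchenko, P. Raman, H.-J. M. Shi, L. Xiao. Smoothing DiLoCo with primal averaging for faster training of LLMs. arXiv:2512.17131, 2025.

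J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

S. Michalowsky, C. Scherer, C. Ebenbauer. Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach. arXiv:1905.00279, 2019.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

J. C. Willems, R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control*, 1968.

T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

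G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## A Appendix

### A.1 Proof of Theorem 1

Set $A_0=0$, $a_0=0$ and $(Wu)_t=A_t(u_{t-1}-u_t)$. The diagonal matrices $A_t$ are nondecreasing. The three lemmas used here are proved at the end of this subsection.

**The projections.** For $1\le t\le T$, optimality of $x_{t+1}$ gives

$$
\langle (W\xi)_t-\hat m_t,\;x_{t+1}-x\rangle\ge0\qquad\text{for all }x\in\mathcal F. \tag{A1}
$$

This also holds at $t=0$, where $(W\xi)_0=\hat m_0=0$.

Let $M=P^\top P$. By Lemma A1,

$$
(M\xi)_t=(M\mathbf 1)_t\,(x_{t+1}-x^*)+\sum_{s\ne t}(-M_{ts})(x_{t+1}-x_{s+1})
$$

is a nonnegative combination of vectors $x_{t+1}-x$ with $x\in\mathcal F$. Therefore (A1) and (3) give

$$
0\le\sum_{t=0}^T\langle(W\xi-\hat m)_t,(P^\top P\xi)_t\rangle=\sum_{t=0}^T\langle(PW\xi)_t-g_t,\,z_t\rangle .
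$$

By Lemma A2, $PW\xi=Wz-Qr$, with $r$ given by (A6). Thus

$$
\sum_{t=1}^T\langle g_t,z_t\rangle\le\sum_{t=1}^T\langle A_t(z_{t-1}-z_t),z_t\rangle-\sum_{t=1}^T\langle(Qr)_t,z_t\rangle. \tag{A2}
$$

**Telescoping.** We have

$$
\begin{aligned}
2\langle A_t(z_{t-1}-z_t),z_t\rangle&=\|z_{t-1}\|_{A_t}^2-\|z_t\|_{A_t}^2-\|z_{t-1}-z_t\|_{A_t}^2,\\
2\langle g_t,z_{t-1}-z_t\rangle&\le\|g_t\|_{A_t^{-1}}^2+\|z_{t-1}-z_t\|_{A_t}^2 .
\end{aligned}
$$

Combining these with (5), (A2) and Lemma A3 gives

$$
R_T-L_T\le\Sigma_T+\frac12\sum_{t=1}^T\|z_{t-1}\|^2_{A_t-A_{t-1}}-\sum_{t=1}^T\langle(Qr)_t,z_t\rangle. \tag{A3}
$$

Put $\lambda_t=\|x_t-y_t\|_\infty\le D$ and $k=k_0=(1-c)/c$. By (4),

$$
\|z_{t-1}\|_\infty\le D+k\lambda_t\le D/c,\qquad 1\le t\le T+1 .
$$

Lemma A1 gives $\sum_t\|(Qr)_t\|_1\le\sum_t\|r_t\|_1$, and (A6) gives

$$
\|r_t\|_1\le\Big(k(a_t-a_{t-1})+\frac{1-\mu}{c}\delta_{t-1}a_{t-1}\Big)\lambda_t .
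$$

Substituting in (A3), we obtain

$$
R_T-L_T\le\Sigma_T+\sum_{t=1}^T\Big[\frac{(D+k\lambda_t)^2}{2}+\frac{Dk\lambda_t}{c}\Big](a_t-a_{t-1})+\frac{(1-\mu)D}{c^2}\sum_{t=1}^{T-1}\delta_ta_t\lambda_{t+1}. \tag{A4}
$$

Since $\lambda_t\le D$, the bracket is at most $(3-2c)D^2/(2c^2)$. This proves (6).

**The lag term.** Suppose the losses are unbiased. Let $\Phi_t=F(y_t)-F(x^*)\ge0$, so that $\Phi_1=0$. Convexity gives

$$
(1-\rho_{t-1})\big(F(y_t)-F(x_t)\big)\le\Phi_t-\Phi_{t+1}.
$$

Multiply by $(1-\mu)n_{t-1}$, use (1), and sum by parts:

$$
\sum_{t=1}^Tk_{t-1}\big(F(y_t)-F(x_t)\big)\le(1-\mu)\Big[\sum_{t=2}^T(n_{t-1}-n_{t-2})\Phi_t-n_{T-1}\Phi_{T+1}\Big]\le0. \tag{A5}
$$

Both $x_t$ and $y_t$ are determined before $f_t$ is drawn. Hence $L_T$ minus the left side of (A5) is a martingale with mean zero, which gives $\mathbb EL_T\le0$. Given the past, each increment lies in an interval of length at most $2kDG_1$. The Azuma–Hoeffding inequality bounds the probability that the martingale exceeds $s$ by $\exp(-s^2/(2Tk^2D^2G_1^2))$. This proves the tail bound, which is trivial when $k=0$. ∎

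**Lemma A1.** The matrix $Q$ is nonnegative, with column sums at most $1$. The matrix $M=P^\top P$ has nonpositive off-diagonal entries and nonnegative row sums.

*Proof.* By (2), $Q$ is lower triangular, and for $t\ge s$,

$$
0\le Q_{ts}=(1-\rho_s)\rho_{s+1}\cdots\rho_t\le(1-\rho_s)\rho_s^{\,t-s}.
$$

This proves the first claim.

Also by (2), $P$ is lower triangular, with $P_{tt}=1+k_t$ and $-P_{ts}=k_tQ_{t-1,s}$ for $t>s$. For fixed $s$, the numbers $-P_{ts}$ with $t>s$ are nonnegative and nonincreasing in $t$, and their sum is at most $k_s$. Consequently, whenever $\psi_t\ge\psi_{t+1}\ge\dots\ge\psi_T\ge0$,

$$
\sum_{j\ge t}P_{jt}\psi_j\ge(1+k_t)\psi_t-k_t\psi_t\ge0 .
$$

For $s<t$, take $\psi_j=-P_{js}$ to obtain $M_{ts}\le0$. Symmetry covers $s>t$. Finally, take $\psi_j=(P\mathbf 1)_j=1+k_j\rho_0\cdots\rho_{j-1}$, which is nonincreasing, to obtain $(M\mathbf 1)_t\ge0$. ∎

**Lemma A2.** We have $PW\xi=Wz-Qr$, where $r_0=0$ and, for $t\ge1$,

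$$
r_t=\Big[k_{t-1}(A_t-A_{t-1})+\frac{1-\mu}{c_{t-1}}\delta_{t-1}A_{t-1}\Big](x_t-y_t). \tag{A6}
$$

*Proof.* Let $w=Q\xi$ and $e=(WS-SW)w$. Since $\xi=(I+\mu S)w$ and $z=(I+S)w$,

$$
W\xi=(I+\mu S)Ww+\mu e,\qquad Wz=(I+S)Ww+e .
$$

Therefore $PW\xi-Wz=(\mu P-I)e=-(1-\mu)Qe$.

Expanding the definitions gives $e_0=0$ and

$$
e_t=(n_{t-1}A_t-n_tA_{t-1})(w_{t-1}-w_{t-2}),\qquad t\ge1 .
$$

By (2), $w_{t-1}-w_{t-2}=(1-\rho_{t-1})(x_t-y_t)$. Using (1) and the identity $(n_{t-1}-n_t)(1-\beta_{1,t-1})=\delta_{t-1}$, we get $(1-\mu)e=r$. ∎

**Lemma A3.** $\sum_{t=1}^T\|g_t\|^2_{A_t^{-1}}\le2\Sigma_T$.

*Proof.* For every $s\le t$ we have $\hat v_{t,i}\ge v_{s,i}\ge(1-\beta_2)g_{s,i}^2$. Summing over $s$ gives $t\hat v_{t,i}\ge(1-\beta_2)\|g_{1:t,i}\|_2^2$. The standard ADAGRAD estimate (Duchi et al., 2011) now applies. With $0/0=0$,

$$
\frac{\sqrt{1-\beta_2}\;g_{t,i}^2}{\sqrt{t\hat v_{t,i}}}\le\frac{g_{t,i}^2}{\|g_{1:t,i}\|_2}\le2\big(\|g_{1:t,i}\|_2-\|g_{1:t-1,i}\|_2\big).
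$$

Sum over $t$ and $i$. ∎

### A.2 Proof of Corollary 2

Taking $x=x_t$ in (A1) gives

$$
\|x_{t+1}-x_t\|_{A_t}\le\|\hat m_t\|_{A_t^{-1}}, \tag{A7}
$$

so $\|x_{t+1}-x_t\|_2\le\alpha_tG_\infty\sqrt{d/\epsilon}$. Also,

$$
x_{t+1}-y_{t+1}=(x_{t+1}-x_t)+\rho_{t-1}(x_t-y_t),\qquad \rho_{t-1}\le\rho_0<1 .
$$

It follows that $\lambda_t=O(t^{-1/2})$, so the bracket in (A4) is $D^2/2+O(t^{-1/2})$. Since $a_t=O(\sqrt t)$, summation by parts gives $\sum_{t\le T}(a_t-a_{t-1})/\sqrt t=O(\log T)$. The last sum in (A4) is $O(1)$ by (8). Take expectations and use $\mathbb EL_T\le0$. ∎

### A.3 Proof of Theorem 2

In each of $q^2$ cycles, noise displaces a fresh coordinate, and a large gradient then raises its entry of $A_t$. As this coordinate returns, it pushes a shared variable away from the optimum for order $N$ steps. All asymptotics are as $N\to\infty$, uniformly in $\mu\le1/q$.

**The problem.** Put

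$$
\beta=1-\frac1N,\quad K=\frac Nq,\quad \eta=\frac1{16q},\quad \Lambda=\frac{8N}{q^2},\quad \tau=\lceil N^{0.66}\rceil,\quad \nu=N^{-0.68}.
$$

Choose $\alpha$ so that $\alpha_T=N^{-0.3}$, and let $\Xi=3\Lambda\alpha_T/(4\sqrt{1-\beta_2})=\Theta(N^{0.7})$.

Use coordinates $(p_j,p_j')$ for $0\le j\le q^2$, and let $\mathcal F=\{p_j=p_j'\in[0,1]\text{ for all }j\}$. Write $u=qp_0\in[0,q]$. Let $h$ be the convex function with $h(0)=0$ and $h'(r)=\min\{1,\max\{0,2r\}\}$. Set

$$
F=\eta u+\sum_{j=1}^{q^2}h(p_j-u),\qquad x_1=x^*=0 .
$$

Then $F\ge0=F(x^*)$ on $\mathcal F$.

Divide the last $T/2$ steps into $q^2$ cycles of length $600N$. Take $f_t=F$, with three exceptions.

1. At $t=1$, add the *spike* $\pm q^2\Xi(p_0-p_0')$.
2. In the first $\tau$ steps of cycle $j$, add $(\chi_t/\nu-1)\big(h(p_j-u)+p_j\big)$, where $\chi_t$ is Bernoulli with mean $\nu$.
3. At step $\tau+1$ of cycle $j$, add the spike $\pm\Xi(p_j-p_j')$.

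The signs are uniform, and all random variables are independent. Every $f_t$ is convex and differentiable, with mean $F$.

**The metric.** The projection separates over the pairs $(p_j,p_j')$. For each pair, it depends only on the sum of the two entries of $\hat m_t$ and the sum of the two entries of $A_t$. The spikes cancel in the first sum.

Thus each $p_j$ with $j\ge1$, and likewise $u$, takes a clipped step equal to minus its direction divided by its *weight*. The direction is $\hat m_t$ formed from the partial derivatives in that variable, without spikes. The weight of $p_j$ is the sum of its two entries of $A_t$. The weight of $u$ is the corresponding sum for $p_0$, divided by $q^2$.

Apart from the spikes, all gradient entries are $O(1/\nu)=o(\Xi)$ on every sample path. From the time of its spike onward, each weight is therefore $(\frac32+o(1))\Lambda\sqrt{t/T}$. For $t\ge T/2$ and large $N$, this lies in $[\Lambda,2\Lambda]$. Hence

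$$
a_T\le2\Lambda(q^2+q^2)=32N .
$$

Moreover, $\mathbb E\|g_{1:T,i}\|_2^2=O(\Xi^2+T+\tau/\nu)=O(N^{1.4})$ and $\alpha=O(N^{0.2})$. Thus $\mathbb E\Sigma_T=O(N^{0.9})$.

**One cycle.** The event $E$ that all $\chi_t$ vanish has probability at least $1-q^2\tau\nu$, which exceeds $1/2$ for large $N$. We work on $E$ and show by induction that at the start of cycle $j$:

- the iterate is $0$, and the momentum of $u$ lies in $[0,\eta]$;
- for $1\le i<j$, the momentum of $p_i$ is nonnegative;
- for $i\ge j$, all past gradients of $p_i$ are zero.

This holds for $j=1$, because the gradient at $0$ only pushes $u$ against its lower limit. During cycle $j$, every $p_i$ with $i\notin\{0,j\}$ stays at $0$, because $h'(-u)=0$.

*Displacement.* In the first $\tau$ steps, the partial derivative in $u$ is $\eta$ and that in $p_j$ is $-1$. Thus $u$ stays at $0$, with momentum in $[0,\eta]$. The weight of $p_j$ is $2/\alpha_t\le2/\alpha_T$. At the $r$-th step, its direction is at most $-(1-\beta^r)\le-r/(2N)$. Since $\alpha_T\tau^2/(8N)\to\infty$, this phase ends with $p_j=1$ and with its momentum in $[-\tau/N,0]$.

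Number the remaining steps of the cycle $s=1,2,\dots$. Let $\sigma_s\in[0,1]$ be the value of $h'(p_j-u)$ at step $s$, and put

$$
C_s=\frac1N\sum_{r=1}^s\beta^{s-r}\sigma_r,\qquad B_s=\mu\sigma_s+(1-\mu)C_s .
$$

The directions of $p_j$ and $u$ satisfy

$$
B_s-\beta^s\tau/N\le\hat m_s^p\le B_s,\qquad \eta(1-\beta^s)-B_s\le\hat m_s^u\le\eta-B_s. \tag{A8}
$$

Their momenta satisfy the same inequalities with $C_s$ in place of $B_s$.

*Contact.* For $s\le K$ we have $B_s\le2/q$. During these steps, $p_j-u$ decreases from $1$ by at most $4K/(q\Lambda)=1/2$. Hence $\sigma_s=1$ for $s\le K$, and

$$
C_s\ge\beta^s/q,\qquad B_s\ge\beta^s/(2q)\qquad\text{for }s\ge K .
$$

For large $N$ we have $\tau/N\le1/(4q)$. The direction and the momentum of $p_j$ are then at least $\beta^s/(4q)>0$ for all $s\ge K$.

*Excursion.* For $K\le s\le N$ we have $\beta^s\ge1/4$, so (A8) gives $\hat m_s^p\ge\eta$ and $\hat m_s^u\le-\eta$. At each such step, up to clipping, $p_j$ falls and $u$ rises by at least

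$$
\frac{\eta}{2\Lambda}=\frac{q}{256N}=\frac1{256K}.
$$

Thus $p_j$ reaches $0$ by step $257K\le N$ and stays there. Since $K\le N/4$, we also have $u\ge q/1024$ at every step $s\in(N/2,N]$. On these steps $F\ge\eta u\ge2^{-14}$. The cycle therefore contributes at least $2^{-15}N$ to $\sum_tF(x_t)$.

*Return.* We have $\sigma_s=0$ for $s>257K$. For $s\ge11N$, it follows that

$$
B_s\le C_s\le257e^{-10}/q\le\eta/4 .
$$

By (A8), the direction and the momentum of $u$ then lie in $[\eta/2,\eta]$. So $u$ falls by at least $q/(512N)$ per step until it reaches $0$. This happens by step $523N\le600N-\tau$, which completes the induction.

**The regret.** By unbiasedness and $F\ge0$,

$$
\mathbb ER_T=\sum_t\mathbb EF(x_t)\ge\Pr(E)\,q^2\,2^{-15}N\ge2^{-16}q^2N .\qquad∎
$$

### A.4 Proof of Proposition 1

**(a)** Both $m_t$ and $\hat m_t$ are nonnegative combinations of $g_1,\dots,g_t$. The two coefficient matrices have row sums at most $1$. Their column sums are also at most $1$, because $\beta_{1t}$ is nonincreasing. Jensen's inequality, monotonicity of $A_t$ and Lemma A3 give

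$$
\sum_t\|m_t\|^2_{A_t^{-1}}\le2\Sigma_T,\qquad\sum_t\|\hat m_t\|^2_{A_t^{-1}}\le2\Sigma_T .
$$

Take $x=x^*$ in (A1) and telescope as in Section A.1. This gives

$$
\sum_t\langle\hat m_t,x_t-x^*\rangle\le\tfrac12D^2a_T+\Sigma_T .
$$

With the convention $n_{T+1}=0$, summation by parts, (A7) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\sum_t\langle(Sm)_t,x_t-x^*\rangle
&=\sum_t(n_t-n_{t+1})\langle m_t,x_t-x^*\rangle+\sum_tn_{t+1}\langle m_t,x_t-x_{t+1}\rangle\\
&\le n_1DG_1+2n_1\Sigma_T .
\end{aligned}
$$

The claim follows from convexity and $g=\hat m+(1-\mu)Sm$.

**(b)** Identify $\mathbb R^2$ with $\mathbb C$ and start at $x_1=0$. Put $\beta=1-1/N$, $\omega=e^{2\pi\mathrm i/N}$ and $\theta=\min\{1,1/(2\alpha)\}$. Let $g_t=0$ for $t\le N^2$, and let $g_t=\theta\omega^s$ for $t=N^2+s$. Then $\hat v_t=1$ throughout, and for $t=N^2+s$,

$$
\hat m_t=\theta\big(H\omega^s-(1-\mu)\kappa\beta^s\big),\qquad
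\kappa=\frac{(1-\beta)\omega}{\omega-\beta},\qquad H=\mu+(1-\mu)\kappa .
$$

Here $|\kappa|\le1$, $|H|\le1$, and $\kappa\to1/(1+2\pi\mathrm i)$.

The partial sums of $\hat m_t$ have modulus at most $2\theta N$, and $\alpha_t\le\alpha/N$ for $t>N^2$. By Abel's inequality, the unprojected iterates have modulus at most $2\alpha\theta\le1$. The projection is therefore inactive.

Let $\Gamma_t=\sum_{r\le t}g_r=\theta\frac{\omega}{\omega-1}(\omega^s-1)$. Since $\Gamma_T=0$, summation by parts gives, for every comparator,

$$
R_T=\sum_{t>N^2}\alpha_t\operatorname{Re}\big(\Gamma_t\overline{\hat m_t}\big).
$$

Expand the product. Its constant term has real part

$$
\theta^2\operatorname{Re}\frac{\omega\overline H}{\omega-1}=\theta^2N\Big(\frac{1-\mu}{1+4\pi^2}+o(1)\Big).
$$

Since $\sum_{t>N^2}\alpha_t\ge\alpha N/\sqrt2$, this term contributes $\Omega(N^2)$.

The other terms are multiples of $\bar\omega^s$, $\beta^s$ and $(\beta\omega)^s$, with coefficients $O(N)$. Each of these three sequences has partial sums $O(N)$. By Abel's inequality, they contribute $O(N)$ in total. Hence $R_T=\Omega(N^2)=\Omega(T)$. ∎
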